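# Nonexistence of Best Approximations of Proportional Rank for Noisy $p\times q\times2$ Arrays and Large Weights in the Candecomp/Parafac Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-$R$ approximation of real $p\times q\times2$ arrays with $R\le q\le p\le\kappa R$, where $\kappa$ is fixed and $R$ is large. For $R<p$, Stegeman [*SIAM J. Matrix Anal. Appl.*, 30 (2008), pp. 988–1007] conjectured that a best approximation exists on one set of positive volume and fails to exist on another. We show that the first set is exponentially small, even near arrays of rank $R$. Let the data be any fixed array plus white Gaussian noise, with bounded signal-to-noise ratio. Then, with probability at least $1-e^{-cR^2}$, there is no best rank-$R$ approximation. Moreover, in every Candecomp/Parafac fit that is close enough to optimal, all but an arbitrarily small fraction of the weights exceed any prescribed multiple of their natural size. Both statements follow from a theorem for densities with a Lipschitz logarithm. The order $R^2$ of the exponent is optimal.

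**Key words.** low-rank tensor approximation, Candecomp, Parafac, diverging components, matrix pencils, real eigenvalues

**AMS subject classifications.** 15A22, 15A69, 60B20, 62H25

## 1. Introduction

We ask how often a real $p\times q\times2$ array has a best rank-$R$ approximation, and what its nearly best approximations look like. This section recalls the problem, the earlier work, and the facts on matrix pencils that we need.

### 1.1. Low-rank approximation and the CP model

The Candecomp/Parafac (CP) model approximates an array $X$ by

$$Y=\sum_{r=1}^R\omega_r\,(a_r\circ b_r\circ c_r),\tag{1.1}$$

with unit vectors $a_r,b_r,c_r$ and weights $\omega_r\ge0$. These arrays form the set $\mathcal S_R$ of arrays of rank at most $R$. A best rank-$R$ approximation minimizes the Frobenius norm $\|X-Y\|$ over $\mathcal S_R$. The minimum need not be attained; see de Silva and Lim [3]. In that case the largest weight tends to infinity along every minimizing sequence; see Krijnen, Dijkstra, and Stegeman [8].

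### 1.2. Earlier results

Let $p\ge q$. Stegeman [11] conjectured a classification of all triples $(p,q,R)$ according to whether a best approximation exists almost everywhere, with positive volume, or with zero volume. The range $2\le R\le q$, $R<p$ consists of his cases 3, 5, 8, and 9, in which both outcomes should have positive volume. In [12] he proved existence almost everywhere for $R>q$, and he treated the other cases under a conjectured second-order condition. Neither paper estimates the volumes.

For $R=2$, Stegeman and Friedland [13] showed that a best approximation of a generic array is also a locally best approximation of bounded multilinear rank. Evert and De Lathauwer [5] gave an explicit ball around a generic rank-$R$ array in which best approximations exist. Over the complex field they exist almost everywhere; see Qi, Michałek, and Lim [9].

### 1.3. Matrix pencils and rank

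An array $Z$ has slices $Z_1,Z_2$ and unfoldings $Z_{(1)}=[Z_1|Z_2]$ and $Z_{(2)}=[Z_1^T|Z_2^T]$. Matrices multiply arrays slice by slice. For square slices we put $Z(z)=Z_2-zZ_1$, and we call the zeros of $\det Z(z)$ the *eigenvalues* of $Z$. The first result below is from ten Berge [14] and ten Berge and Kiers [15]. The second is from Bergqvist and Forrester [1].

**Proposition 1.1.** *An $R\times R\times2$ array with $R$ distinct real eigenvalues has rank $R$. For $R\ge2$, almost every $R\times(R-1)\times2$ array has rank $R$.*

**Proposition 1.2.** *An $R\times R\times2$ array with independent standard normal entries has $R$ real eigenvalues with probability*

$$P_R=\frac{\Gamma((R+1)/2)^R}{1!\,2!\cdots(R-1)!}=(e/4)^{R^2/4+O(\log R)}.$$

Proposition 1.2 rests on an explicit eigenvalue density. In our problem the relevant pencil is selected by a nonconvex optimization, and the data need not be Gaussian. We therefore compare volumes instead of computing them.

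Section 2 states the results. Section 3 shows that the distribution of the selected pencil changes slowly under perturbations of small spectral norm. Section 4 shows that such a distribution rarely has many eigenvalues near the real line. Section 5 treats the weights and completes the proofs, and section 6 contains a discussion.

## 2. Low-rank approximation of large $p\times q\times2$ arrays

If the entries of $X$ have order one and $p\le\kappa R$, then $\|X\|$ has order $R$. The natural size of a weight is then $\sqrt R$.

**Theorem 2.1.** *Let $\kappa\ge1$, $0<\delta<1$, and $\omega>0$. There are $c,\gamma>0$ and $R_0$ with the following property. Let $R_0\le R\le q\le p\le\kappa R$, and let $X\in\mathbb R^{p\times q\times2}$ have a positive density $\varphi$ with*

$$|\log\varphi(Z)-\log\varphi(Z')|\le\kappa R\,\|Z-Z'\|\qquad\text{for all }Z,Z'.\tag{2.1}$$

*Outside an event of probability at most $e^{-cR^2}$, the bound $\|X\|\le\kappa R$ implies both of the following.*

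(i) *$X$ has no best rank-$R$ approximation.*

(ii) *Every fit (1.1) with $\|X-Y\|^2\le\operatorname{dist}(X,\mathcal S_R)^2+\gamma R^2$ has fewer than $\delta R$ weights $\omega_r\le\omega\sqrt R$.*

No independence or symmetry is assumed. Condition (2.1) holds, for suitable $\kappa$, if independent logistic, Laplace, or Student noise of fixed scale is added to any array. Gaussian noise and Lebesgue volume are covered as follows.

**Corollary 2.2.** *Let $\kappa,\delta,\omega$ be as above. There are $c,\gamma>0$ and $R_0$ such that the following holds for $R_0\le R\le q\le p\le\kappa R$ and every $X_0$ with $\|X_0\|\le\kappa R$. Let $X-X_0$ have independent standard normal entries, or be uniform on the ball of radius $\sqrt{2pq}$. Then* (i) *and* (ii) *hold with probability at least $1-e^{-cR^2}$.*

*Proof.* Put $d=2pq$. By Stirling's formula, both densities are at most $C\sqrt d$ times the probability density proportional to $\exp(-\sqrt d\,\|X-X_0\|)$. Apply Theorem 2.1 to the latter, with $4\kappa$ for $\kappa$. Under the two original laws, $\|X-X_0\|>2\sqrt d$ has probability at most $e^{-d/2}$. ∎

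In particular, $X_0$ may have rank $R$, and the noise may be an arbitrarily small fixed fraction of it. The next result shows that the exponent has the right order.

**Proposition 2.3.** *For all $p\ge q\ge2$, an array with independent standard normal entries has a best rank-$q$ approximation with probability $P_q$.*

**Table 2.1.** *Existence of a best rank-$R$ approximation. The fourth column refers to Corollary 2.2 and requires $R\ge R_0$ and $p\le\kappa R$.*

| Case in [11] | Format | Conjecture in [11] | Probability, any signal | Probability, pure Gaussian noise |
|---|---|---|---|---|
| 3 and 5 together | $R<q=p$ | positive volume | $\le e^{-cR^2}$ | as in the fourth column |
| 8 | $R=q<p$ | positive volume | $\le e^{-cR^2}$ | $P_q$ |
| 9 | $R<q<p$ | positive volume | $\le e^{-cR^2}$ | as in the fourth column |

## 3. The core of a best approximation

From now on we divide $X$ by $\sqrt R$ and put $K=9\kappa^2$. Then (2.1) becomes

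$$\varphi(Z)\le\exp(\kappa R^{3/2}\|Z-Z'\|)\,\varphi(Z').\tag{3.1}$$

We call a function or set *invariant* if it is unchanged by $Z\mapsto O_1ZO_2^T$ for orthogonal $O_1,O_2$. The events in Theorem 2.1 are invariant and averaging preserves (3.1), so we assume that $\varphi$ is invariant.

Constants $C$ do not depend on $p,q,R,\varphi$, and they depend on $\varepsilon$ only if this is indicated. We write $|Z|_\infty$ for the larger spectral norm of the two slices. Its dual norm $|Z|_1$ is the sum of their nuclear norms.

### 3.1. Reduction to multilinear rank

Let $\mathcal W\supset\mathcal S_R$ be the set of arrays whose two unfoldings have rank at most $R$. By Proposition 1.1, an array of $\mathcal W$ lies in $\overline{\mathcal S}_R$ if one of these ranks is below $R$.

Take a point of $\mathcal W$ nearest to $X$ and delete the $R$th singular term of its first unfolding. This term is orthogonal to the residual and has squared norm at most $\|X\|^2/R$. Hence

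$$\operatorname{dist}(X,\mathcal S_R)^2\le\operatorname{dist}(X,\mathcal W)^2+\|X\|^2/R.\tag{3.2}$$

Call mode 1 *active* if $p>R$, and mode 2 active if $q>R$. Let $s(Y)$ be the minimum of the singular values $\sigma_R(Y_{(i)})$ over the active modes, with $s(Y)=\infty$ if there are none. The set $\mathcal W^\circ=\{Y\in\mathcal W:s(Y)>0\}$ is a manifold. Its points are $Y=UGV^T$, where $U$ and $V$ have $R$ orthonormal columns. The *core* $G$ is unique up to orthogonal equivalence.

The next lemma extends the idea of [13] to all $R$ in the case of two slices.

**Lemma 3.1.** *Let $2\le R\le q\le p$. The following hold for almost every $X$.*

(a) *Every best rank-$R$ approximation lies in $\mathcal W^\circ$, its core has $R$ distinct real eigenvalues, and it locally minimizes the distance to $X$ on $\mathcal W$.*

(b) *Every point of $\mathcal W$ nearest to $X$ lies in $\mathcal W^\circ$.*

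*Proof.* Let $Y$ be such a minimizer, let $E=X-Y$, and let $r_1,r_2$ be the ranks of the unfoldings of $Y$. We first show that $E$ is normal to the manifold $\mathcal M$ of arrays with these ranks. This is clear in (b). It is also clear in (a) if $(r_1,r_2)\ne(R,R)$, because then $\mathcal M\subset\overline{\mathcal S}_R$.

In the remaining case, the $a_r$ and the $b_r$ in (1.1) are independent. The residual $E$ is orthogonal to every variation of one vector in one term. It remains to check that $E\perp a_r\circ b_t\circ\mathbb R^2$ for $r\ne t$. If $c_r$ and $c_t$ are independent, use $a_r\circ b_t\circ c_r$ and $a_r\circ b_t\circ c_t$. Otherwise absorb signs and weights so that $c_r=c_t$. Then use the second decomposition given by $a_r\circ b_r+a_t\circ b_t=a_r\circ(b_r+b_t)+(a_t-a_r)\circ b_t$.

The normal bundle of $\mathcal M$ has dimension $2pq$, and all sets involved are semialgebraic. So we may discard any set of pairs $(Y,E)$ of lower dimension.

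Suppose $r_1\le r_2$ and $r_1<R$; the other order is symmetric. We claim that $E_{(1)}$ annihilates a space $\mathcal L$ that depends only on $Y$ and strictly contains the row space of $Y_{(1)}$.

- In (a), take an $R$-dimensional space that is spanned by vectors $c\otimes b$ and contains these rows. All arrays with rows in $\mathcal L$ lie in $\mathcal S_R$.
- In (b), take $\mathcal L=\mathbb R^2\otimes\operatorname{range}Y_{(2)}$, of dimension $2r_2>r_1$. Adding a rank-one matrix with rows in $\mathcal L$ to $Y_{(1)}$ keeps $Y$ in $\mathcal W$. Here $r_2>0$ unless $X=0$.

Thus $E$ lies in a proper subspace of the normal space, and we discard these pairs. We also discard the pairs whose core does not have $R$ distinct eigenvalues. In (a) the eigenvalues are real by (1.1). By Proposition 1.1, a neighborhood of $Y$ in $\mathcal W$ then lies in $\mathcal S_R$. ∎

### 3.2. Counting critical points

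The tangent space of $\mathcal W^\circ$ at $Y=UGV^T$ is the orthogonal sum of

$$\{UDV^T\},\qquad\{\Gamma_1Y\},\qquad\{Y\Gamma_2^T\},\tag{3.3}$$

where $\Gamma_1=(I-UU^T)\Gamma_1UU^T$ and $\Gamma_2=(I-VV^T)\Gamma_2VV^T$. For an active mode, let $\Pi_i$ be the projection

$$Z_{(i)}\mapsto(I-Y_{(i)}Y_{(i)}^+)\,Z_{(i)}\,(I-Y_{(i)}^+Y_{(i)}).$$

For an inactive mode, let $\Pi_i=0$. These projections commute, and $\Pi_1+\Pi_2-\Pi_1\Pi_2$ projects onto the normal space.

For $Z\in\mathcal W$, split $\Delta=Z-Y$ into its tangent and normal parts $\Delta_T$ and $\Delta_N$. Then

$$|\Delta_N|_1\le C\|\Delta\|^2/s(Y).\tag{3.4}$$

Indeed, let $P$ be an orthogonal projection of rank $R$ with $PZ=Z$. The first unfolding of $\Pi_1\Delta$ is $(I-UU^T)P\,\Delta_{(1)}(I-Y_{(1)}^+Y_{(1)})$, and

$$\|(I-UU^T)P\|=\|(I-P)UU^T\|=\|(I-P)\Delta_{(1)}Y_{(1)}^+\|\le\|\Delta\|/s(Y).$$

Mode 2 is the same.

A *pair* $(Y,E)$ consists of $Y\in\mathcal W^\circ$ and a normal vector $E$ at $Y$. Its *excess function* is

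$$\mathcal E(Z)=\|Y+E-Z\|^2-\|E\|^2=\|Z-Y\|^2-2\langle E,Z-Y\rangle.$$

Let $H$ be the Hessian of $\mathcal E/2$ on $\mathcal W^\circ$ at $Y$. Each space in (3.3) consists of directions of lines contained in $\mathcal W$. So the diagonal blocks of $H$ are identities, and $H\succeq0$ implies $\det H\le1$.

A pair is a *candidate* if

$$\|Y+E\|^2\le KR,\qquad H\succeq0,\qquad\mathcal E\ge-K\ \text{ on }\mathcal W.$$

By (3.2), the minimizers in Lemma 3.1 give candidates when $\|X\|^2\le KR$.

The map $(Y,E)\mapsto Y+E$ has Jacobian $|\det H|$. We apply the area formula, as Draisma and Horobeţ [4] do for rank one. The expected number of candidates with $Y+E=X$ and core in an invariant set $\mathcal B$ is $\int_{\mathcal B}\rho(G)\,dG$, where

$$\rho(G)=g_1(G)g_2(G)\int_{\{E:\ (Y,E)\text{ is a candidate}\}}\varphi(Y+E)\det H\,dE.\tag{3.5}$$

Here $Y$ is $G$ padded with zeros, and

$$g_1(G)=\det(G_{(1)}G_{(1)}^T)^{(p-R)/2}\prod_{i=1}^R\frac{\pi^{(p-R)/2}\,\Gamma(i/2)}{\Gamma((p-R+i)/2)}.$$

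The product is the volume of the Grassmannian, and $g_2$ is the analogue for mode 2. If $\|G\|^2\le KR$, then

$$g_1\le(C/R)^{R(p-R)/2},\qquad g_2\le(C/R)^{R(q-R)/2}.\tag{3.6}$$

**Lemma 3.2.** *We have the following bounds.*

(a) *Let $\beta>0$, and let each of $p-R$ and $q-R$ be zero or at least $\beta R$. There is $s=s(\kappa,\beta)>0$ such that the candidates with $s(Y)<s$ contribute at most $e^{-R^2}$ to $\int\rho$.*

(b) *Let $\rho'$ be the function* (3.5) *for the format $p\times R\times2$ and the marginal density $\varphi'$ of the first $R$ columns. Then $\varphi'$ satisfies* (3.1)*, and $\rho\le\exp(CR^{3/2}\sqrt{q-R})\,\rho'$. The same holds for rows.*

*Proof.* (a) Let mode 1 be active, and put $F=((I-UU^T)EVV^T)_{(1)}$. This component of $E$ ranges over a space of dimension $R(p-R)$ and has rank at most $R$. Let $(\tau,u,l)$ be the largest singular triple of $F$, and let $(\sigma,u_R,l_R)$ be the $R$th of $Y_{(1)}$. Replacing $\sigma u_Rl_R^T$ by $\sigma(u_R+tu)(l_R+tl)^T$ gives a curve in $\mathcal W$ with $\mathcal E=2\sigma(\sigma-\tau)t^2+O(t^4)$. Hence $H\succeq0$ implies

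$$\sigma_1(F)\le\sigma_R(Y_{(1)}).\tag{3.7}$$

So $\sigma_R(Y_{(1)})<s$ forces $\|F\|\le s\sqrt R$.

Integrating (3.1) over a cube of side $R^{-1/2}$ gives $\varphi\le e^{CR^2}R^{pq}$. A ball of radius $r\sqrt R$ in dimension $n$ has volume at most $e^{R^2/2}(2\pi r^2/R)^{n/2}$. Insert these bounds, (3.6), and $\det H\le1$ into (3.5). The powers of $R$ cancel, and the contribution is at most $e^{CR^2}s^{R(p-R)}$. Treat mode 2 in the same way and take $s$ small.

(b) Split $E=(E',E'')$ after column $R$. Then $(Y,E')$ is a candidate in the smaller format. Its Hessian $H'$ is $H$ with the third block of (3.3) deleted, so Fischer's inequality gives $\det H\le\det H'$.

The part $E''$ ranges over a subspace of codimension $n=R(q-R)$. Thicken it by an $n$-dimensional cube of side $R^{-1/2}$. By (3.1),

$$\int\varphi(Y+E)\,dE''\le R^{n/2}\exp(\kappa R^{3/2}\sqrt{q-R})\,\varphi'(Y+E').$$

Now use $g_2\le(C/R)^{n/2}$. Condition (3.1) passes to $\varphi'$ by integration. ∎

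*Proof of Proposition 2.3.* For $R=q$, the set $\mathcal W$ consists of the $p\times2q$ matrices of rank at most $q$. By Lemma 3.1 and (3.7), almost surely a best approximation can only be the truncated singular value decomposition of $X_{(1)}$. Thus one exists exactly when this truncation has $q$ distinct real eigenvalues; the same criterion is considered in [12]. This property depends only on the row space of the truncation. The row space is uniformly distributed for every $p\ge q$, so Proposition 1.2 applies. ∎

### 3.3. Moving the core

Fix $s>0$; constants may now depend on it. For $0<\varepsilon\le1$, call a pair *$\varepsilon$-stable* if $\|Y\|^2\le4KR$, $s(Y)\ge s/2$, $H\succeq\varepsilon I$, and

$$\mathcal E(Z)\ge\varepsilon\|Z-Y\|^2-K\qquad\text{for all }Z\in\mathcal W.\tag{3.8}$$

**Lemma 3.3.** *For every $X$, there are at most $e^{C_\varepsilon R}$ $\varepsilon$-stable pairs with $Y+E=X$.*

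*Proof.* We first show that $|E|_\infty\le C$. Let $Y^-$ arise from $Y$ by projecting out the weakest singular direction of the core in each of modes 1 and 2. Then $Y-Y^-$ is tangent and has norm at most $4\sqrt K$. Choose a rank-one array $t$ of unit norm with $\langle E,t\rangle=\sigma=|E|_\infty$. Since $Y^-+\sigma t\in\mathcal W$, (3.8) gives $-K\le(\sigma+4\sqrt K)^2-2\sigma^2$. This bounds $\sigma$.

Now let $(Y,E)$ and $(Z,E-\Delta)$ be stable pairs, where $\Delta=Z-Y$. Adding their inequalities (3.8) gives $\|\Delta\|^2\le K/\varepsilon$.

Put $A_i=\Delta_{(i)}Y_{(i)}^+$ for an active mode, and $A_i=0$ otherwise. Let $\xi=\xi_0+\Gamma_1Y+Y\Gamma_2^T$ be a tangent vector, split as in (3.3). The spectral norms of $\xi_0,\Gamma_1,\Gamma_2$ are at most $C|\xi|_\infty$. The array

$$\xi_Z=(I+A_1)\xi_0(I+A_2)^T+\Gamma_1Z+Z\Gamma_2^T=\xi+\Lambda(\Delta)\xi+A_1\xi_0A_2^T$$

is tangent at $Z$, and $\Lambda(\Delta)$ is linear in $\Delta$. From $\langle E-\Delta,\xi_Z\rangle=0$ we get

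$$\langle\Delta,\xi\rangle-\langle E,\Lambda(\Delta)\xi\rangle=\langle E-\Delta,A_1\xi_0A_2^T\rangle-\langle\Delta,\Lambda(\Delta)\xi\rangle.$$

The right side is at most $C\|\Delta\|^2|\xi|_\infty$ in modulus. By (3.4), replacing $\Delta$ by $\Delta_T$ on the left causes an error of the same order. The left side then equals $\langle H\Delta_T,\xi\rangle$, because it is the derivative of $Z\mapsto\langle Z-X,\xi_Z\rangle$ at $Y$ in the direction $\Delta_T$.

Extend $H$ by the identity on the normal space to an operator $\widehat H\succeq\varepsilon I$. The tangent projection is bounded in $|\cdot|_\infty$, so duality and (3.4) give

$$\varepsilon\|\Delta\|\le\|\widehat H\Delta\|\le|\widehat H\Delta|_1\le C\|\Delta\|^2.$$

Distinct stable points are therefore at least $\varepsilon/C$ apart. For fixed $Y$, the arrays $\widehat H(Z-Y)$ are $\varepsilon^2/C$-separated and lie in a $|\cdot|_1$-ball of radius $a=CK/\varepsilon$.

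A matrix of nuclear norm at most $a$ is within $a/\sqrt j$ of its rank-$j$ truncation. For $r\le a$, these truncations have an $r$-net of size $(Ca/r)^{j(p+q+1)}$. Choosing $j$ and $r$ in terms of $\varepsilon$ proves the lemma. ∎

We call an invariant function $\rho\ge0$ on $\mathbb R^{R\times R\times2}$ *spread*, with constants $K,L,\varepsilon_0,(C_\varepsilon)$, if it vanishes for $\|G\|^2>KR$ and the following holds. For every $0<\varepsilon\le\varepsilon_0\le1$ there is an invariant $\rho_\varepsilon\ge0$ with

$$\int\rho_\varepsilon\le e^{C_\varepsilon R},\qquad\rho(G)\le e^{L\varepsilon R^2}\rho_\varepsilon(G+D)\quad\text{whenever }|D|_\infty\le\varepsilon.\tag{3.9}$$

**Lemma 3.4.** *The function* (3.5)*, restricted to $s(Y)\ge s$, is spread. Its constants depend only on $\kappa$ and $s$.*

*Proof.* Define $\rho_\varepsilon$ by (3.5), with $\varepsilon$-stable pairs in place of candidates. Lemma 3.3 bounds its integral.

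Let $(Y,E)$ be a candidate with $s(Y)\ge s$, and put $Y'=U(G+D)V^T$. For small $\varepsilon$ we have $s(Y')\ge s/2$ and $\|Y'\|^2\le4KR$. Let $P_i(Z)=I-(I+Z_{(i)}Z_{(i)}^T)^{-1}$ for an active mode, and $P_i=I$ otherwise. Define

$$\Psi(Z)=Z+P_1(Z)MP_2(Z),\qquad M=-P_1(Y')^+\,UDV^T\,P_2(Y')^+.$$

Then $|M|_\infty\le C\varepsilon$, $\Psi(\mathcal W)\subset\mathcal W$, and $\Psi(Y')=Y$.

For any matrix $B$, the matrix $(I+BB^T)^{-1}$ is a block of the inverse of $\left[\begin{smallmatrix}I&B\\-B^T&I\end{smallmatrix}\right]$, and this inverse has spectral norm at most one. So in a direction $\Delta$, the first derivative of $P_i$ has Frobenius norm at most $C\|\Delta\|$, and the second has nuclear norm at most $C\|\Delta\|^2$. Hence $\Psi-\mathrm{id}$ is globally $C\varepsilon$-Lipschitz.

The first step of the proof of Lemma 3.3 gives $|E|_\infty\le C$ for candidates too. With $A=d\Psi(Y')$, Taylor's formula yields

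$$|\langle E,\Psi(Z)-Y-A(Z-Y')\rangle|\le C\varepsilon\|Z-Y'\|^2\qquad\text{for all }Z.$$

The operator $A$ maps the tangent space at $Y'$ onto the tangent space at $Y$. So $E'=\lambda A^TE$ is normal at $Y'$, where $\lambda=1-C_1\varepsilon$. If $C_1$ is large enough and $\varepsilon$ is small, the excess function of $(Y',E')$ satisfies

$$\begin{aligned}\mathcal E'(Z)&\ge\lambda\mathcal E(\Psi(Z))+(1-C\varepsilon)\|Z-Y'\|^2-\lambda\|\Psi(Z)-Y\|^2\\&\ge\lambda\mathcal E(\Psi(Z))+\varepsilon\|Z-Y'\|^2.\end{aligned}$$

Both ends vanish to second order on $\mathcal W^\circ$ at $Y'$, so $H'\succeq\lambda A^THA+\varepsilon I$. Thus $(Y',E')$ is $\varepsilon$-stable and $\det H'\ge e^{-C\varepsilon R^2}\det H$.

The linear map $E\mapsto E'$ has determinant at least $e^{-C\varepsilon R^2}$ in modulus. The singular values that enter $g_1g_2$ change by factors $1+O(\varepsilon)$. Finally, $\|Y'+E'-Y-E\|\le C\varepsilon\sqrt R$, so $\varphi$ changes by a factor of at most $e^{C\varepsilon R^2}$. A change of variables in (3.5) gives (3.9). ∎

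## 4. Eigenvalues near the real line

Let $\mathcal Q_h=\{z\in\mathbb C:|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\le h\}$.

**Proposition 4.1.** *Let $\rho$ be spread and $\delta>0$. There are $h,c>0$ and $R_0$, depending only on $\delta$ and the constants of $\rho$, such that the following holds for $R\ge R_0$. The arrays with at least $\delta R$ eigenvalues in $\mathcal Q_h$ have $\rho$-mass at most $e^{-cR^2}$.*

By (3.9), a perturbation of size $\varepsilon$ costs a factor $e^{L\varepsilon R^2}$. We will construct perturbations that gain more than this in volume.

We need a form of Śniady's Gaussian regularization [10] for real noise and complex shifts. A *noise matrix* of order $k$ has independent real $N(0,1/k)$ entries. Its spectral norm exceeds 3 with probability at most $e^{-k/2}$.

**Lemma 4.2.** *Put $u_x(B)=\frac12\log\det(x^2I+B^*B)$. For $B\in\mathbb C^{k\times k}$, a noise matrix $N$, and $0<x\le1$,*

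$$\mathbb E\log|\det(B+N)|\ge u_x(B)-x^{-2}-Cx^{2/5}k.$$

*Proof.* Let $A=x^2I+B^*B$. The second derivative of $u_x$ in the real direction $e_ie_j^T$ is

$$(A^{-1})_{jj}\bigl(1-(BA^{-1}B^*)_{ii}\bigr)-\operatorname{Re}\bigl((A^{-1}B^*)_{ji}^2\bigr).$$

The first term is nonnegative. So the Laplacian in the real directions is at least $-\|A^{-1}B^*\|^2\ge-k/(4x^2)$. The heat equation gives $\mathbb Eu_x(B+N)\ge u_x(B)-x^{-2}$.

Let $Z=B+N$. Expansion in principal minors gives

$$2u_x(Z)-2\log|\det Z|=\log\sum_{I\subset\{1,\dots,k\}}x^{2|I|}\prod_{t=1}^{|I|}d_{I,t}^{-2}.\tag{4.1}$$

Here the rows in $I$ are placed last, and $d_{I,t}$ is the distance from row $k-t+1$ to the span of the preceding rows.

Condition on those rows, and let $P$ project onto their orthogonal complement. The matrix $\operatorname{Re}P$ has spectrum in $[0,1]$, trace $t$, and rank at most $2t$. So at least $t/2$ of its eigenvalues are at least $1/4$. Shifting a centered Gaussian vector does not increase the probability of a centered ball. Hence the conditional mean of $d_{I,t}^{-1/2}$ is at most $C(k/t)^{1/4}$.

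Apply Jensen's inequality to the fourth root of the sum in (4.1). The mean of (4.1) is then at most

$$4\log\sum_{j\ge0}\frac{(Cx^{1/2}k^{5/4})^j}{(j!)^{5/4}}\le Cx^{2/5}k.\qquad∎$$

Write $\ell(B)=\log\det(I+B^*B)$. The choices $x=1$ and $x=k^{-5/12}$, with rescaling, give

$$\mathbb E\log|\det(B+wN)|\ge k\log w+\tfrac12\ell(B/w)-Ck\qquad(w>0),\tag{4.2}$$

$$\mathbb E\log|\det(B+zN)|\ge\log|\det B|-Ck^{5/6}\qquad(z\in\mathbb C).\tag{4.3}$$

We also use the change of variables to the generalized Schur form; compare Forrester and Mays [6]. Fix a partition of $\{1,\dots,R\}$ into intervals. For a block upper triangular array $T$ with diagonal blocks $T[I]$, put

$$\mathcal J(T)=\prod_{I<I'}|\operatorname{Res}(\chi_I,\chi_{I'})|,\qquad\chi_I(x,y)=\det(xT_1[I]+yT_2[I]).$$

This is the Jacobian of the map from $T$ and a pair of flags to $G=O_1TO_2^T$. Indeed, rotating the flags changes the lower blocks through a block triangular linear map. Its diagonal blocks are the maps $(\Gamma_1,\Gamma_2)\mapsto\Gamma_1T[I]-T[I']\Gamma_2$, whose determinants are these resultants up to sign.

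If $G$ has $R$ distinct eigenvalues, their assignment to the blocks determines the flags. Let $v$ be the volume of the space of pairs of flags. Let $f\ge0$ be invariant, and let $\mathcal B$ be a set of forms $T$ that is closed under block diagonal orthogonal equivalence. Then

$$\int_{\{G\text{ with a form in }\mathcal B\}}f\,dG\le v\int_{\mathcal B}f\mathcal J\,dT,\qquad v\int f\mathcal J\,dT\le R!\int f\,dG.\tag{4.4}$$

*Proof of Proposition 4.1.* Choose $j_0\ge1$ with $3\cdot2^{-j_0}\le\varepsilon_0$. We will choose constants $\mu,\Theta,J$ in this order. Put $h=2^{-j_0-J}$, and let $m\in[\delta R/4,\delta R/2]$ be a multiple of $2^{j_0+J+1}$.

Almost every $G$ has $R$ distinct eigenvalues. If at least $\delta R$ of them lie in $\mathcal Q_h$, we can select there either $m$ real ones or $m/2$ conjugate pairs. Order them by real part, keeping conjugates adjacent.

At *level* $j$, divide $\{1,\dots,m\}$ into $2^j$ equal intervals. Bring $G$ to a block triangular form $T$ whose blocks are the intervals of level $j_0+J$, followed by one block for the remaining eigenvalues. For an interval $I$ of level $j$ with $j_0\le j<j_0+J$, let $I^-,I^+$ be its halves. Let $x_I$ be the smallest real part of its eigenvalues, and put

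$$B_I=2^j\,T(x_I)[I^-,I^+].$$

*Case 1: $\sum_I\ell(B_I)>\mu m$ at some level $j$.* Put $w=2^{-j}$ and $k=wm$. The intervals of level $j$ come in pairs of siblings. Either the left or the right siblings form a family $\mathcal F$ that carries at least half of the sum. There are $2J$ choices of $(j,\mathcal F)$, and we fix one.

Use the coarser partition of level $j$ in (4.4). Let $\widetilde T$ arise by adding $wN_I$ to $T_2[I]$ for each $I\in\mathcal F$, with independent noise matrices $N_I$.

Fix $I\in\mathcal F$ with sibling $I^*$. Up to a factor that does not change, their resultant is the product of $\det T(\lambda)[I]$ over the $k$ eigenvalues $\lambda$ of $I^*$. Let $d_I$ be $2h$ plus the range of the real parts of the eigenvalues of $I\cup I^*$. Put $r_I=\|T_1[I]\|/\sqrt k$ and $y_I=r_Id_I/w$. Then

$$|\det T(\lambda)[I]|\le(wy_I)^k.$$

The function $\ell$ does not increase on passing to a submatrix, and $\ell(B+B')\le\ell(B)+\ell(B')+k\log4$. Therefore

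$$\ell(B_I)\le\ell(T(\lambda)[I]/w)+k\log(1+y_I^2)+k\log4.$$

By (4.2), the noise raises the mean of $\log|\det T(\lambda)[I]|$ by at least $\frac12\ell(B_I)-Ck-2k\log(1+y_I)$.

We have $\sum_{\mathcal F}d_I\le6$ and $\sum_{\mathcal F}r_I\le C2^j$. Also $\log(1+y_I)\le r_I+d_I/w$. So the total gain from the sibling resultants is at least $wm^2(\mu/4-C)$, where $C$ depends only on $K$ and $\delta$.

Every other resultant is, as a function of one noise matrix, a product of at most $R$ determinants of the form in (4.3). There are boundedly many resultants, so together they lose $O(R^{11/6})$. Hence we can choose $\mu$, independently of $j$, so that for large $R$

$$\mathbb E\log\mathcal J(\widetilde T)\ge\log\mathcal J(T)+(3L+2)wR^2.\tag{4.5}$$

This inequality is unchanged by block diagonal orthogonal equivalence.

Let $\mathcal G$ be the event that all $N_I$ have spectral norm at most 3. The Carbery–Wright inequality [2] states that $\mathbb P(|f|\le t\|f\|_{L^2})\le Cd\,t^{1/d}$ for a nonzero polynomial $f$ of degree at most $d$ in Gaussian variables. Thus the variance of $\log\mathcal J(\widetilde T)$ is bounded by a power of $R$. Since $\mathcal G$ fails with exponentially small probability, conditioning on it changes the mean in (4.5) by $o(1)$. Jensen's inequality and (3.9) now give

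$$\rho(T)\mathcal J(T)\le e^{-wR^2}\,\mathbb E\bigl[\rho_{3w}(\widetilde T)\mathcal J(\widetilde T)\bigr].$$

The map $T\mapsto\widetilde T$ is a translation. By (4.4), this case has mass at most $e^{-wR^2}R!\,e^{C_{3w}R}$.

*Case 2: $\sum_I\ell(B_I)\le\mu m$ at all $J$ levels.* We keep $T_1$ and the diagonal blocks of the finest partition fixed. Then $\mathcal J$ and all $x_I$ are fixed as well. We expand all the blocks $B_I$ at once, using two matrix functions.

The first function is $f(B)=B(I+B^TB)^{-1}$. Its values have spectral norm at most $1/2$, and

$$df=(I+BB^T)^{-1}\,dB\,(I+B^TB)^{-1}-f\,dB^Tf.$$

So $df$ has operator norm at most $5/4$. For $B$ of order $a$,

$$\operatorname{tr}df\ge(a-\tau(B))^2-a,\qquad\tau(B)=\sum_i\frac{\sigma_i(B)^2}{1+\sigma_i(B)^2}.\tag{4.6}$$

Splitting the sum at $\sigma_i^2=\Theta$ gives $\tau(B/\Theta)\le a/\Theta+\ell(B)/\log\Theta$. We choose $\Theta$, depending only on $\mu$, so that $\sum_I\tau(B_I/\Theta)\le m/10$ at every level.

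The second function is $F(S)=SQ$. Here $Q$ is upper triangular with positive diagonal and satisfies $Q^T(I+S^TS)Q=I$. Since $Q^TQ+F^TF=I$, both $Q$ and $F$ have spectral norm at most one. Differentiation gives

$$dF=dS\,Q-F\operatorname{up}(F^TdS\,Q+Q^TdS^TF),$$

where $\operatorname{up}$ takes the upper triangular part and halves the diagonal. Hence $F$ is 3-Lipschitz, and

$$\|dF(e_ie_l^T)-e_ie_l^T\|^2\le2\|e_l^T(Q-I)\|^2+4\|e_i^TF\|^2.\tag{4.7}$$

Moreover, $\|F\|^2\le\ell(S)$ and $\|Q-I\|^2\le2\sum_l(1-Q_{ll})\le-2\log\det Q=\ell(S)$.

The positions $I^-\times I^+$ are pairwise disjoint. Let $S$ be the $m\times m$ matrix with blocks

$$S[I^-,I^+]=\frac{f(B_I/\Theta)}{8\sqrt J}$$

and zeros elsewhere. Then $\ell(S)\le\|S\|^2\le m/512$, and $F(S)$ is block strictly upper triangular. Regard $F(S)$ as a vector field $\Xi$ on the block strictly upper entries of the leading $m\times m$ part of $T_2$. Its Lipschitz constant is bounded independently of $R$.

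We estimate the divergence of $\Xi$ level by level. At level $j$, the blocks have order $a=2^{-j-1}m$. By (4.6), the traces of their maps $df$ sum to at least $a(m/2-m/5-2^j)\ge am/4$. By (4.7) and the Cauchy–Schwarz inequality, composing with $dF$ changes this sum by at most

$$\tfrac54\sqrt{2^ja^2}\,\sqrt{6a\,\ell(S)}\le am/8.$$

The chain rule contributes the factor $2^j/(8\sqrt J\,\Theta)$. Summing over the $J$ levels gives

$$\operatorname{div}\Xi\ge\frac{\sqrt J\,m^2}{128\,\Theta}.$$

Choose $J$ so that this is at least $(L+2)R^2$. For a small fixed $\varepsilon$, the map $\mathrm{id}+\varepsilon\Xi$ is injective. On the arrays of Case 2, its Jacobian is at least $\exp(\varepsilon\operatorname{div}\Xi-C\varepsilon^2R^2)\ge e^{(L+1)\varepsilon R^2}$. It moves $T$ by at most $\varepsilon$ in $|\cdot|_\infty$. By (3.9) and (4.4), this case has mass at most $e^{-\varepsilon R^2}R!\,e^{C_\varepsilon R}$. ∎

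## 5. Large CP weights for $p\times q\times2$ arrays

Fix $\delta$ and $\omega$. Call a sum (1.1) *moderate* if at least $\delta R$ of its weights are at most $\omega$. Let $\mathcal A_\theta$ be the set of $R\times R\times2$ arrays at distance less than $\theta\sqrt R$ from a moderate sum.

**Proposition 5.1.** *Let $\rho$ be spread. There are $\theta,c>0$ and $R_0$, depending only on $\delta$, $\omega$, and the constants of $\rho$, such that $\int_{\mathcal A_\theta}\rho\le e^{-cR^2}$ for $R\ge R_0$.*

The proof uses the determinant of Fuglede and Kadison [7] in a sequential form. Let $B=(B_n)$ be a sequence of square matrices. Suppose that their empirical singular value laws converge weakly and have a bounded moment of some positive order. Let $\mathcal D(B)\in[-\infty,\infty)$ be the integral of $\log\sigma$ under the limit law. Whenever the three limit laws exist,

$$\mathcal D(BB')=\mathcal D(B)+\mathcal D(B').\tag{5.1}$$

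For "$\le$", apply Horn's inequality to the product of all but the smallest fraction $t$ of the singular values, and let $t\to0$. For "$\ge$", raise the singular values of both factors to at least $\eta_n$. Let $\eta_n\to0$ so slowly that the normalized log-determinants tend to $\mathcal D(B)$ and $\mathcal D(B')$. The product keeps its limit law, and upper semicontinuity finishes the argument.

*Proof of Proposition 5.1.* By symmetry between the slices, we may assume that $m=\lceil\delta R/2\rceil$ terms of the moderate sum have slices $a_rb_r^T$ and $\lambda_ra_rb_r^T$, with $\|a_r\|\le\omega$, $\|b_r\|=1$, and $|\lambda_r|\le1$.

*Step 1: small singular values.* For $0<x\le\varepsilon_0$, consider

$$G_2\mapsto G_2+xG_2(G_2^TG_2+x^2I)^{-1/2}.$$

This is the identity plus the gradient of a convex function. So it is injective, and its differential is at least $I$. Suppose that $j$ singular values of $G_2$ are at most $x$. The $j^2$ outer products of their singular vectors span an invariant subspace of the differential. The eigenvalues there are divided differences of $\sigma+x\sigma/\sqrt{\sigma^2+x^2}$ on $[-x,x]$, and these are at least $4/3$.

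The map moves $G$ by at most $x$ in $|\cdot|_\infty$. Define $C_0$ by $C_0^2\log(4/3)=L+1$. By (3.9), outside a set of mass $e^{-xR^2+C_xR}$,

$$\#\{i:\sigma_i(G_2)\le x\}\le C_0\sqrt x\,R.\tag{5.2}$$

*Step 2: moderate terms produce nearly real eigenvalues.* Fix $h>0$ and put $x_i=2^{-i}\varepsilon_0$. We claim that there is an $n$ with the following property. Let $R\ge n$, let $G\in\mathcal A_{1/n}$ be as above with $\|G\|^2\le KR$, and let (5.2) hold for $x_1,\dots,x_n$. Then for some $\eta\in\{x_1,\dots,x_n\}$, the array $(G_1,G_2+\eta N)$ has on average at least $\delta R/4$ eigenvalues in $\mathcal Q_h$.

Suppose not, and take a counterexample $G=G^{(n)}$ for every $n$. The other $R-m$ terms of the nearby moderate sum $Y$ add up to $U_0G^0V_0^T$, where $U_0,V_0$ have $R-m$ orthonormal columns and $|G^0|_1\le CR$. Thus

$$Y(z)=[a_1,\dots,a_m,U_0]\,\bigl(\operatorname{diag}(\lambda_r-z)\oplus G^0(z)\bigr)\,[b_1,\dots,b_m,V_0]^T.$$

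All three factors have nuclear norm $O(R)$, locally uniformly in $z$.

Pass to a subsequence along which $R^{-1}\sum_r\delta_{\lambda_r}$ converges to a measure $\nu$ on $[-1,1]$. Its mass is at least $\delta/2$. By equicontinuity in $z$, we may also assume that the singular value laws of $G(z)$ and of the three factors converge for every $z$. The matrices $G(z)$ and $Y(z)$ have the same limit law, so (5.1) gives

$$u(z):=\mathcal D(G(z))=\text{constant}+\int\log|\lambda-z|\,d\nu(\lambda)+u^0(z).$$

Here $u^0=\lim_{\eta\downarrow0}\lim_nR^{-1}u_\eta(G^0(z))$, which is a decreasing limit of subharmonic functions. By (5.2) we have $u(0)>-\infty$. So the constant is finite, and $u^0$ and $u$ are subharmonic and locally integrable.

Let $\psi$ be smooth and supported in $\mathcal Q_h$, with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Then $\frac1{2\pi}\int u\,\nabla^2\psi\ge\delta/2$.

Put $V_{n,\eta}(z)=R^{-1}\mathbb E\log|\det(G(z)+\eta N)|$. Lemma 4.2 and the concavity of $\log\det$ give

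$$R^{-1}u_{\eta x}(G(z))-Cx^{2/5}-\frac1{x^2R}\le V_{n,\eta}(z)\le R^{-1}u_\eta(G(z)).$$

As $n\to\infty$, the right side converges locally uniformly to a function that decreases to $u$ as $\eta\downarrow0$. Letting $x\to0$ on the left, we obtain

$$\lim_{\eta\to0}\limsup_n\int_{\mathcal Q_h}|V_{n,\eta}-u|=0.$$

The mean of the sum of $\psi$ over the eigenvalues is $\frac R{2\pi}\int V_{n,\eta}\nabla^2\psi$. For a small fixed $\eta=x_i$ and large $n$, it exceeds $\delta R/4$. This contradiction proves the claim.

*Step 3: conclusion.* For $\eta\le1$, convolve $\rho$ and each $\rho_\varepsilon$ with the law of $(0,\eta N)$, restricted to the event that $N$ has spectral norm at most 3. The resulting function is spread, with $K$ replaced by $(\sqrt K+3)^2$ and the other constants unchanged. Take $h$ from Proposition 4.1 for these constants and $\delta/8$. Take $n$ from Step 2, and put $\theta=1/n$.

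Each $G$ in the claim, perturbed with its value of $\eta$, has at least $\delta R/8$ eigenvalues in $\mathcal Q_h$ with probability at least $\delta/8$. For large $R$, this probability is still at least $\delta/16$ after the restriction on $N$. By Proposition 4.1, these $G$ have total mass at most $(16n/\delta)e^{-cR^2}$. Step 1 bounds the mass of the others. ∎

*Proof of Theorem 2.1.* Call a core *exceptional* if it has $R$ real eigenvalues or lies in $\mathcal A_\theta$. We first show that, for some $\theta,c>0$ and all large $R$,

$$\int_{\text{exceptional}}\rho\le e^{-cR^2},\tag{5.3}$$

where $\rho$ is the function (3.5).

Suppose that each of $p-R$ and $q-R$ is zero or at least $\beta R$. A core with $R$ real eigenvalues has at least $R/2$ of them in $[-1,1]$, possibly after its slices are interchanged. So Lemmas 3.2(a) and 3.4 and Propositions 4.1 and 5.1 give (5.3), with constants $c(\beta)$ and $\theta(\beta)$.

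For a general format, let $C$ be the constant of Lemma 3.2(b). Choose $\beta_1$ with $2C\sqrt{\beta_1}\le c(1)/2$, and then $\beta_2\le\beta_1$ with $C\sqrt{\beta_2}\le c(\beta_1)/2$.

- If $p-R<\beta_1R$, apply Lemma 3.2(b) to both modes.
- If $p-R\ge\beta_1R$ and $q-R<\beta_2R$, apply it to mode 2.
- Otherwise use $\beta=\beta_2$ directly.

This proves (5.3), with the smallest of the three values of $\theta$.

(i) Almost every $X$ with $\|X\|^2\le\kappa^2R$ that has a best approximation yields a candidate with an exceptional core, by Lemma 3.1(a). So (5.3) bounds the probability of this event.

(ii) Let $\mathcal A\subset\mathcal W$ be the closure of the set of moderate $p\times q\times2$ sums. For a small $\eta>0$, consider the event

$$\|X\|^2\le\kappa^2R,\qquad\operatorname{dist}(X,\mathcal A)^2\le\operatorname{dist}(X,\mathcal S_R)^2+\eta^3R.\tag{5.4}$$

Let $Y=Y(X)$ be the point of $\mathcal A$ nearest to $X$, which is unique almost everywhere. Since $0\in\mathcal A$, we have $\|Y\|\le2\|X\|$.

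Nearest-point maps are monotone: $\langle Y(X)-Y(\widetilde X),X-\widetilde X\rangle\ge0$. Hence the map $X\mapsto X'=X+\eta Y$ does not decrease distances or volumes. By (3.1), the probability of (5.4) is at most $e^{2\kappa^2\eta R^2}$ times the probability of its image.

Let $(1+\eta)Z$ be a point of $\mathcal W$ nearest to $X'$. Since $\mathcal W$ is a cone, $Z$ minimizes $\|X-Z\|^2+\eta\|Y-Z\|^2$ on $\mathcal W$. Comparing with $Y$ and using (3.2), we find

$$\eta\|Y-Z\|^2\le\|X-Y\|^2-\|X-Z\|^2\le\eta^3R+\kappa^2.$$

So $\|(1+\eta)Z-Y\|\le C\eta\sqrt R$ for large $R$, where $C$ does not depend on $\eta$.

We have $\|X'\|^2\le KR$. By Lemma 3.1(b), for almost every $X'$ the point $(1+\eta)Z=UGV^T$ gives a candidate. The map $Y\mapsto U^TYV$ takes moderate sums to moderate sums. Therefore $G\in\mathcal A_\theta$ if $C\eta<\theta$.

By (5.3), the event (5.4) has probability at most $e^{(2\kappa^2\eta-c)R^2}$. Take $\eta$ small, put $\gamma=\eta^3$, and undo the scaling by $\sqrt R$. ∎

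## 6. Discussion

When $R$ is a fixed fraction of $p$, the two outcomes in the positive-volume cases of [11] are far from balanced. After rescaling, Corollary 2.2 shows that arrays with a best approximation fill at most a fraction $e^{-cR^2}$ of every ball whose radius is at least a fixed multiple of the norm of its center. In this regime, any guarantee of existence for two slices, such as that of [5], must therefore have a relative radius that tends to zero.

Part (ii) also concerns the recovery of components. Suppose that $X_0$ consists of $R$ components with weights at most $\omega\sqrt R/2$. Then fewer than $\delta R$ components of a nearly optimal least squares fit lie within relative error one of a true component. This holds at any fixed signal-to-noise ratio once $R$ is large, and it does not depend on the algorithm.

Proposition 2.3 gives probability $1/2$ for $5\times3\times2$ arrays and $R=3$. For comparison, the simulation in [11], which used uniform entries, found diverging components in 51 of 100 such arrays.

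Our results have several limitations. We give no usable values for $c$, $\gamma$, and $R_0$. We do not treat ranks with $R/p\to0$, and we do not condition on $\operatorname{rank}X=p$, as case 5 of [11] does. Part (ii) shows that nearly all weights become large as $R$ grows. It leaves open how many of them tend to infinity along a minimizing sequence for a fixed array.
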